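\documentclass[12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{A Telescoping Proof that Local Optimality\\ Certifies LP Decoding of Tanner Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halabi and Even proved that a locally optimal codeword of a binary Tanner
code is both the unique ML codeword and the unique solution of LP
decoding. Their proof decomposes codewords into weighted trees and then
passes to graph covers. We give a short proof that needs neither step. The
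min-sum messages that test local optimality satisfy one inequality at each
local-code node and one identity at each variable node, and the sum of
these relations telescopes.

The proof applies to irregular graphs, to trees of any height with any
non-negative level weights, and to every tree degree between $2$ and the
minimum local distance. It assumes that variable nodes have degree at least
two. This assumption is implicit in the original proof, and we show that
the theorem is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Tanner code~\cite{Tan81} is specified by a bipartite graph and a
collection of short local codes. Linear programming (LP) decoding, due to
Feldman, Wainwright and Karger~\cite{FWK05}, relaxes maximum-likelihood
(ML) decoding by replacing the convex hull of the code with a polytope that
is described by the local codes alone. To analyze this decoder, one looks
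for simple conditions under which a given codeword is optimal over the
whole polytope. \emph{Local optimality} is such a condition. It requires
that certain weighted subtrees of the computation trees, descendants of
Wiberg's minimal deviations~\cite{Wib96}, all have positive cost.

Koetter and Vontobel~\cite{KV06} used min-sum messages to construct
feasible points of the dual LP for regular LDPC codes. Arora \emph{et
al.}~\cite{ADS09} worked with the primal LP, defined local optimality, and
allowed a different weight on each level of a tree. In both works the
height of the trees is limited by the girth, and local-code nodes have
degree $d=2$ in the trees.

Vontobel~\cite{Von10} handled irregular graphs and arbitrary heights, still
for $d=2$, by means of a random walk whose transition probabilities are
derived from a pseudocodeword. Jian and Pfister~\cite{JP11} also went beyond the
girth. For regular LDPC codes, they showed that a consistent fixed point of
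weighted min-sum decoding yields an ML and LP optimal codeword.

Halabi and Even~\cite{HE11a} proved the general theorem, in which $d$ may
be as large as the minimum local distance. A larger $d$ makes the
hypothesis weaker~\cite{HE12}, so this strengthens the result for $d=2$.
Their proof has five steps. A codeword is written as a sum of weighted
path-prefix trees. Each of these is written as the expectation of a random
$d$-tree. ML-optimality follows by averaging. Local optimality is then
lifted to finite covers of the graph. Finally, LP-optimality is deduced
from the graph-cover description of the polytope~\cite{VK05}, extended to
general local codes. The expanded version~\cite{HE11b} takes the same route,
as does the simplified framework of~\cite{EH12}, which treats paths in a
subclass of Tanner codes. We know of no simpler published proof of the
general theorem.

\paragraph{Contributions.}
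We prove the theorem of Halabi and Even directly, for every Tanner graph
with variable degrees at least two (Theorem~\ref{thm:main}). An example
shows that this degree condition, which is used but not stated
in~\cite{HE11a}, cannot be omitted (Section~\ref{sec:degone}). The proof
uses no decomposition, random walk, graph cover or duality theorem, and it
quotes no earlier result. It treats ML and LP decoding together, and it
gives an explicit lower bound on the cost of every point of the polytope
(Lemma~\ref{lem:bound}).

The message recursion is not new. It is the dynamic program with which
Halabi and Even test local optimality~\cite{HE11a,HE11b}. The idea of
reading a proof of LP-optimality off min-sum messages is due to Koetter and
Vontobel~\cite{KV06}. The work closest to ours in method is that of Jian
and Pfister~\cite{JP11}, who sum fixed-point equations over the edges of a
regular graph and who build a dual point from a fixed point. Our
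observation is that no fixed point, regularity or girth is needed: summed over the
iterations, the messages of the test telescope, and so the test proves its
own soundness.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tanner graphs and Tanner codes.}
Let $G=(\calV\cup\calJ,E)$ be a finite bipartite graph with \emph{variable
nodes} $\calV$ and \emph{local-code nodes} $\calJ$. We write $\calN(\cdot)$
and $\deg(\cdot)$ for neighborhoods and degrees in $G$. Except in
Section~\ref{sec:degone}, every variable node has degree at least two.

Each $C\in\calJ$ carries a nonzero binary linear code
$K_C\subseteq\{0,1\}^{\calN(C)}$, its \emph{local code}. The \emph{minimum
local distance} $d^*$ is the least of the minimum distances of these codes.
In particular, $\deg(C)\geqslant d^*$. The \emph{Tanner code} is
\[
\calC\triangleq\big\{x\in\{0,1\}^{\calV} : x|_{\calN(C)}\in K_C
\text{ for all } C\in\calJ\big\}.
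\]

\paragraph{ML decoding and LP decoding.}
Let $\lambda\in\R^{\calV}$ be the vector of log-likelihood ratios (LLRs)
obtained from a memoryless channel. ML decoding minimizes
$\langle\lambda,z\rangle$ over $z\in\calC$. LP decoding minimizes the same
function over the \emph{generalized fundamental polytope}
\[
\calP\triangleq\big\{z\in[0,1]^{\calV} : z|_{\calN(C)}\in\mathrm{conv}(K_C)
\text{ for all } C\in\calJ\big\},
\]
which contains $\calC$.

For $x\in\{0,1\}^{\calV}$ and $f\in[0,1]^{\calV}$, the \emph{relative
point} $x\oplus f$ has coordinates $|x_v-f_v|=x_v+(-1)^{x_v}f_v$. Hence
\begin{equation}\label{eq:relative}
\langle\lambda,x\oplus f\rangle-\langle\lambda,x\rangle=\langle\mu,f\rangle,
\qquad\text{where } \mu_v\triangleq(-1)^{x_v}\lambda_v .
\end{equation}

\section{Local Optimality as a Certificate for LP and ML Decoding}
\label{sec:certificate}

This section recalls the certificate of~\cite{HE11a}, states the theorem,
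and describes the messages on which the proof is based.

\emph{Notation:} Fix a codeword $x\in\calC$ and a vector
$\lambda\in\R^{\calV}$, and let $\mu$ be as in~\eqref{eq:relative}. Fix
integers $h\geqslant1$ and $2\leqslant d\leqslant d^*$, and a nonzero
vector $\omega=(\omega_1,\ldots,\omega_h)$ of non-negative level weights.

\begin{definition}[$d$-tree]
The \emph{path-prefix tree} of $r\in\calV$ consists of the backtrackless
paths in $G$ that start at $r$ and have at most $2h$ edges. Its root is the
path with no edges, and the children of a path are its extensions by one
edge. A path is called a \emph{copy} of its last node. A \emph{$d$-tree}
rooted at $r$ is a subtree, containing the root, in which every copy of a
variable node keeps all its children and every copy of a local-code node
keeps exactly $d-1$ children.
\end{definition}

\begin{definition}[weights and projection]\label{def:weights}
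Let $\calT$ be a $d$-tree, and let $p\in\calT$ be a copy of $v\in\calV$ at
depth $2t$, where $1\leqslant t\leqslant h$. The \emph{weight} of $p$ is
\[
\frac{\omega_t}{\deg(v)}\cdot\prod_{q}\frac{1}{\deg_{\calT}(q)-1},
\]
where $q$ ranges over the nodes of $\calT$ strictly between the root and
$p$. The root has weight $0$. The \emph{projection}
$\beta_{\calT}\in\R^{\calV}$ assigns to each $v$ the total weight of its
copies in $\calT$.
\end{definition}

\begin{definition}[local optimality]\label{def:lo}
The \emph{cost} of a $d$-tree $\calT$ is $\langle\mu,\beta_{\calT}\rangle$.
Let $c(r)$ be the least cost of a $d$-tree rooted at $r$. The codeword $x$
is \emph{$(h,\omega,d)$-locally optimal} for $\lambda$ if $c(r)>0$ for all
$r\in\calV$.
\end{definition}

In~\cite{HE11a} the condition is written as
$\langle\lambda,x\oplus\beta_{\calT}\rangle>\langle\lambda,x\rangle$, which
presupposes $\beta_{\calT}\in[0,1]^{\calV}$; in~\cite{HE11b} the
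projections are scaled down to ensure this. By~\eqref{eq:relative}, both
versions agree with Definition~\ref{def:lo}, which is unaffected by scaling
$\omega$. The next theorem is thus Theorems~5 and~7 of~\cite{HE11a}. As
in~\cite{HE11b}, no upper bound on the weights is required.

\begin{theorem}[local optimality implies LP and ML optimality]\label{thm:main}
Let $\calC$ be a Tanner code with minimum local distance $d^*$ whose
variable nodes have degree at least two. Let $h\geqslant1$,
$\omega\in\R_{\geqslant0}^h\setminus\{0\}$ and $2\leqslant d\leqslant d^*$.
If $x\in\calC$ is $(h,\omega,d)$-locally optimal for $\lambda$, then $x$ is
the unique optimal LP solution and the unique ML codeword for $\lambda$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bound}, proved in Section~\ref{sec:bound}, states that
$\|\omega\|_1\langle\lambda,z-x\rangle\geqslant\sum_v c(v)\,|z_v-x_v|$ for
every $z\in\calP$. The right side is positive unless $z=x$. So $x$ is the
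unique minimizer over $\calP$, and therefore also over
$\calC\subseteq\calP$.
\end{proof}

\subsection{Computing the cheapest trees}\label{sec:messages}

For every edge $(v,C)$, set $b_{h+1}(C,v)\triangleq0$, and for
$t=h,\ldots,1$ define the messages
\begin{align}
a_t(v,C)&\triangleq\frac{\omega_t\,\mu_v}{\deg(v)}
 +\frac{1}{\deg(v)-1}\sum_{C'\in\calN(v)\setminus\{C\}}b_{t+1}(C',v),
 \label{eq:a}\\
b_t(C,v)&\triangleq\text{the mean of the $d-1$ smallest of the values }
 a_t(u,C),\ u\in\calN(C)\setminus\{v\}. \label{eq:b}
\end{align}
Let $B_t\in\R^{\calV}$ be given by
$B_t(v)\triangleq\sum_{C\in\calN(v)}b_t(C,v)$. Note that $B_{h+1}=0$. The
following lemma is the correctness of the test of~\cite{HE11a,HE11b}; we
prove it for completeness.

\begin{lemma}[messages compute tree costs]\label{lem:dp}
$B_1(r)=c(r)$ for every $r\in\calV$.
\end{lemma}

\begin{proof}
Evaluate a $d$-tree $\calT$ rooted at $r$ from the leaves up. A copy of
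$v\in\calV$ at depth $2t>0$ gets the value $\omega_t\mu_v/\deg(v)$ plus the
mean value of its children, if it has any. A copy of a local-code node gets
the mean value of its children. The root gets the sum of the values of its
children. On its way to the root, each term $\omega_t\mu_v/\deg(v)$ is
divided by $\deg_{\calT}(q)-1$ at every intermediate node $q$. By
Definition~\ref{def:weights}, the value of the root is therefore the cost
of $\calT$.

By induction from the leaves, a copy of $v$ at depth $2t$ whose parent is a
copy of $C$ has value at least $a_t(v,C)$, and a copy of $C$ at depth
$2t-1$ whose parent is a copy of $v$ has value at least $b_t(C,v)$. So the
cost is at least $B_1(r)$. Equality holds throughout if every copy of a
local-code node keeps the $d-1$ children selected in~\eqref{eq:b}.
\end{proof}

\section{Bounding the Cost of Points in the Polytope}\label{sec:bound}

It remains to prove the following bound, which holds whether or not $x$ is
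locally optimal.

\begin{lemma}[cost bound]\label{lem:bound}
If all variable nodes have degree at least two, then for every $z\in\calP$,
\[
\|\omega\|_1\cdot\langle\lambda,z-x\rangle\;\geqslant\;
\sum_{v\in\calV}c(v)\,|z_v-x_v| .
\]
\end{lemma}

We weight each message on an edge $(v,C)$ by $|z_v-x_v|$. We first show
that a local-code node sends no more, in total, than it receives
(Lemma~\ref{lem:local}). We then sum over the nodes and the iterations.

\begin{lemma}[local-code inequality]\label{lem:local}
Let $z\in\calP$ and $f\triangleq x\oplus z$. For every $C\in\calJ$ and
$1\leqslant t\leqslant h$,
\[
\sum_{v\in\calN(C)}f_v\,b_t(C,v)\;\leqslant\;\sum_{v\in\calN(C)}f_v\,a_t(v,C).
\]
\end{lemma}

\begin{proof}
The messages do not depend on $z$, so both sides are affine functions of
$z|_{\calN(C)}\in\mathrm{conv}(K_C)$. We may therefore assume that
$z|_{\calN(C)}\in K_C$. Then $f|_{\calN(C)}$ is the indicator of the set
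$S$ on which two local codewords differ. If $S$ is empty, both sides
vanish. Otherwise $|S|\geqslant d$. The mean of the $d-1$ smallest numbers
in a list is at most the mean of any $d-1$ or more of them. Hence
\[
\sum_{v\in S}b_t(C,v)\;\leqslant\;
\sum_{v\in S}\frac{1}{|S|-1}\sum_{u\in S\setminus\{v\}}a_t(u,C)
\;=\;\sum_{u\in S}a_t(u,C). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Sum~\eqref{eq:a} over $C\in\calN(v)$. Each message $b_{t+1}(C',v)$ occurs
$\deg(v)-1$ times, so
\begin{equation}\label{eq:variable}
\sum_{C\in\calN(v)}a_t(v,C)=\omega_t\,\mu_v+B_{t+1}(v).
\end{equation}
Let $f\triangleq x\oplus z$. Summing Lemma~\ref{lem:local} over $C\in\calJ$
and using~\eqref{eq:variable} gives
\[
\langle B_t,f\rangle\;\leqslant\;\omega_t\langle\mu,f\rangle+\langle B_{t+1},f\rangle .
\]
The sum over $t=1,\ldots,h$ telescopes to
$\langle B_1,f\rangle\leqslant\|\omega\|_1\langle\mu,f\rangle$. This is the
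claim, since $B_1=c$ by Lemma~\ref{lem:dp}, and
$\langle\mu,f\rangle=\langle\lambda,z-x\rangle$ by~\eqref{eq:relative}.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Variable nodes of degree one}\label{sec:degone}

The statements in~\cite{HE11a} do not mention variable degrees, but the
proof of Lemma~9 there cancels $\deg(u)-1$ against its reciprocal, just
as~\eqref{eq:variable} does. No proof can avoid the assumption.

Let $G$ be the path $u,C,v,C',w$, with both local codes equal to
$\{00,11\}$, so that $\calC=\{000,111\}$. Take $x=000$,
$(\lambda_u,\lambda_v,\lambda_w)=(1,-3,1)$, $h=d=2$ and
$\omega=(\varepsilon,2\varepsilon)$, for any $0<\varepsilon\leqslant1/2$.
Each variable node is the root of exactly one $2$-tree. The projections for
the roots $u$, $v$ and $w$ are
\[
(0,\varepsilon/2,2\varepsilon),\qquad(\varepsilon,0,\varepsilon),\qquad
(2\varepsilon,\varepsilon/2,0),
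\]
with costs $\varepsilon/2$, $2\varepsilon$ and $\varepsilon/2$. Thus $x$ is
locally optimal. Yet $\langle\lambda,111\rangle=-1<0=\langle\lambda,x\rangle$,
so $x$ is neither ML optimal nor LP optimal.

The test is easily repaired. If $\deg(v)=1$, omit the second term
of~\eqref{eq:a}. Lemmas~\ref{lem:dp} and~\ref{lem:local} are unaffected,
and~\eqref{eq:variable} loses the term $B_{t+1}(v)$ at such nodes. The same
summation then proves the bound of Lemma~\ref{lem:bound} with $c(v)$
replaced by $B_1(v)+\cdots+B_h(v)$ at each node of degree one. Hence a
locally optimal codeword is the unique LP and ML optimum whenever these
sums are positive as well.

\section{Conclusion}\label{sec:conclusion}

For Tanner graphs with variable degrees at least two, the soundness of
local optimality follows from the recursion that tests it. The only
property of the local codes that enters is that distinct local codewords
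differ in at least $d$ positions.

The argument can also be read as an explicit \emph{dual witness}, in the
spirit of Feldman \emph{et al.}~\cite{FMSSW07}. Put
\[
\tau(v,C)\triangleq\frac{1}{\|\omega\|_1}\sum_{t=1}^h\big(a_t(v,C)-b_t(C,v)\big).
\]
The proof of Lemma~\ref{lem:local} shows that
$\sum_{v\in S}\tau(v,C)\geqslant0$ for every $S\subseteq\calN(C)$ with
$|S|\geqslant d$. By~\eqref{eq:variable},
$\sum_{C\in\calN(v)}\tau(v,C)=\mu_v-c(v)/\|\omega\|_1$. Local optimality
thus says precisely that the edge weights at every variable node $v$ sum
to less than $\mu_v$.

\end{document}
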